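# How many coincidences does it take to fool a test of identification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how much evidence for selection on observables is gained when learned instruments are found to be conditionally independent of the outcome. Without faithfulness, the finding may be due to offsetting effects. We show that, for a treatment with $k$ arms, a false finding needs at least $k$ coincidences among the structural parameters, whatever the hidden causal structure. This bound is attained for any number of instruments and covariates. We then derive the optimal rate of the type 1 error, averaged over the structural parameters. For a binary treatment, it is $n^{-1+o(1)}$ when all tables of a causal network are random, and $n^{-3/4}$ when the confounders may be chosen adversarially. A test that examines each arm separately attains both rates, whereas an existing test based on one aggregated score cannot improve on $n^{-1/2}$.

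## 1 Introduction

Data-driven tests of identification infer the absence of confounding from a conditional independence. In the procedure of Apfel, Hatamyar, Huber, and Kueck (2024, henceforth AHHK), each pre-treatment variable takes a turn as the instrumental variable (IV), with the others serving as controls. Selection on observables (SOO) is accepted once some candidate predicts the treatment but, given the treatment and the controls, not the outcome. This conclusion rests on faithfulness, which rules out that a direct effect of the candidate offsets the association created by confounding.

The usual defence of faithfulness is that such an offset would be a coincidence. In this paper, we ask how many coincidences are needed. One might expect the number to grow with the number of verified restrictions, so that ten IVs passing in a hundred strata would be far harder to explain away than one. It turns out that the relevant number is that of the treatment arms.

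We make two contributions. (1) The parameters at which the test passes although covariate adjustment is biased have codimension at least $k$, the number of arms. Two hidden binary variables attain this bound, however many IVs pass. (2) We determine how fast the probability of falsely accepting SOO can vanish. Uniform error control is impossible (Robins et al., 2003), so we average over the structural parameters with respect to any bounded density. The optimal rate is $n^{-k/2+o(1)}$ across finite causal networks. It is $n^{-(2k-1)/4}$ if only the treatment and outcome parameters are random and everything else is least favourable.

Earlier work shows that cancellations have measure zero (Meek, 1995) and computes the volume of near-cancellations in particular Gaussian graphs (Lin et al., 2014). To our knowledge, neither the number of cancellations behind a false conclusion nor the optimal error rate under an unknown hidden structure was known. Appendix A discusses the literature.

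Section 2 states the assumptions and counts the coincidences. Section 3 presents the test, and Section 4 shows that its rates are optimal. Section 5 covers continuous and high-dimensional covariates. Section 6 concludes. The proofs are in the appendix.

## 2 Assumptions and the number of coincidences

Let $D\in\{1,\dots,k\}$, $k\ge2$, be the treatment, $Y(d)\in[0,1]$ the potential outcomes, and $Y=Y(D)$. The observed pre-treatment variables $Q=(Q_1,\dots,Q_p)$ have finite support until Section 5. We write $Q_{[J]}$ for the variables outside an index set $J$, and $\|\cdot\|$ for the largest absolute entry of a vector or matrix. The constant $K$ may change from line to line.

**Assumption 1 (Causal structure).** There is a random element $S$, of which $Q$ and a variable $V\in\{1,\dots,m\}$ are functions, such that
$$
P(D=d\mid S)=f_d(V),\qquad E[Y(d)\mid S,D]=g(S,\eta_d).
$$
Here $f$ is a $k\times m$ table with unit column sums. The parameters $\eta_1,\dots,\eta_k$ lie in a product $\mathcal E$ of $r\ge0$ full-dimensional convex polytopes, and $g$ is affine in each of the $r$ blocks.

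**Assumption 2 (Common support).** For small constants $\pi,\pi_0>0$, we have $f_d(v)\ge\pi$ and $P(Q=q)\ge\pi_0$ for all $d,v,q$.

The variable $S$ collects observed and unobserved pre-treatment information. We assume neither SOO, nor IV validity, nor faithfulness. We call the law of $S$ together with $g$ the *background*, and consider two settings.

A *causal network* is a directed acyclic graph on $Q,D,Y$ and any number of hidden variables, all finite-valued and with independent structural errors. No element of $Q$ descends from $D$ or $Y$, and $D$ does not descend from $Y$. The parameter $\omega$ consists of all conditional probability tables, with entries at least $\pi$. Assumption 1 holds with $S$ the non-descendants of $D$ and $Y$, and $V$ the parents of $D$. The parameter $\eta_d$ consists of the rows for $D=d$ in the tables of the children of $D$, one block per child. The remaining tables determine the background.

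In a *fixed-background model*, $r\le1$, the background is arbitrary, and $\omega=(f,\eta_1,\dots,\eta_k)$. For example, $V$ may be the treatment intended under any selection model, with continuous confounders, and $f$ the probabilities with which that intention is overridden.

As in AHHK, partition $j$ sets $Z=Q_j$ and $X=Q_{[j]}$. For each *cell* $(j,x,z)$, define vectors $\theta,\rho,B\in\mathbb R^k$ by
$$
\begin{aligned}
\theta_d&=\operatorname{Cov}(Y,1\{Z=z\}\mid D=d,X=x),\\
\rho_d&=P(Z=z\mid D=d,X=x),\\
B_d&=E[Y\mid D=d,X=x]-E[Y(d)\mid X=x].
\end{aligned}
$$
Let $B(j)$ be the maximum of $\|B\|$ over $x$. The bias of any average treatment effect (ATE) obtained by adjusting for $X$ is at most $2B(j)$.

Partition $j$ *passes* if $\theta=0$ in all its cells and, for every $x$, there is a $z$ for which $\rho_1,\dots,\rho_k$ are not all equal. The first condition is $E[Y\mid D,X,Z]=E[Y\mid D,X]$. The second requires a first stage in every stratum, since an arbitrary background could otherwise place the confounding where $Z$ is irrelevant. The partition passes *falsely* if, in addition, $B(j)>0$. The number of coincidences is the codimension of the set of such parameters.

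**Theorem 1.** *In every causal network and every fixed-background model, the parameters at which some partition passes falsely form a semialgebraic set of codimension at least $k$.*

The bound thus holds even if the background can be tuned at no cost. To show that it is attained, we start from an observed distribution in which arbitrarily many candidates pass.

**Assumption 3 (Reference distribution).** $P_0$ is a strictly positive law of $(Q,D,Y)$ with finite support and non-constant $Y$. For a non-empty set $J$, every partition $j\in J$ passes and $Y\perp\!\!\!\perp Q_J\mid D,Q_{[J]}$. Moreover, for some $t(q)\in(0,1)$ and a positive table $f^0$ with unit column sums,
$$
P_0(D=d\mid Q=q)=(1-t(q))f^0_d(0)+t(q)f^0_d(1).\tag{1}
$$

Condition (1) says that the first stage is one-dimensional. It always holds for a binary treatment.

**Theorem 2.** *Let Assumption 3 hold and let $\pi$ be small enough. Consider the network with a complete graph on $Q$, hidden binary variables $H$ and $U$, and*
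$$
Q\to H,\qquad H\to U,\qquad (H,U)\to D,\qquad (D,Q_{[J]},U)\to Y .
$$
*Some parameter $\omega_0$ generates $P_0$ and lies on a manifold of codimension $k$ on which every partition $j\in J$ passes and yields a biased ATE.*

For an example, let $H$ depend on all candidates, and let $P(U=1\mid H)$ be $3/8$ or $5/8$ for $H=0$ or $1$. Let the probability of treatment be $1/10$, $1/2$, or $9/10$ for $H+U=0$, $1$, or $2$. Put $Y=U$, so that the treatment has no effect. The mean of $Y$ is $3/4$ among the treated and $1/4$ among the untreated, for both values of $H$. Every relevant candidate therefore passes, and every partition reports an ATE of $1/2$.

## 3 Testing based on arm-specific covariances

Theorem 1 suggests testing each arm separately. Given $n$ i.i.d. observations, let $\hat\theta$ and $\hat\rho$ be the sample analogues, set to zero when the conditioning event is empty. We call a vector *$\gamma$-separated* if its entries are pairwise at least $\gamma$ apart. For $k=2$, separation of $\rho$ is just IV strength.

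Fix $a,\gamma>0$. We *certify* partition $j$ if

1. $\|\hat\theta\|\le a/\sqrt n$ in all its cells, and
2. for every $x$, there is a $z$ for which $\hat\rho$ is $2\gamma$-separated.

Let $\Pi$ be a distribution of $\omega$ with bounded density. The test uses neither $\Pi$ nor the causal structure. For $b\in(0,1]$, the average type 1 error is
$$
R_n(b)=\int P_\omega\big(\text{some partition with }B(j)>b\text{ is certified}\big)\,d\Pi(\omega).
$$

**Theorem 3.** *For every $\alpha\in(0,1)$ there is a threshold $a$, depending only on $\alpha,k,\pi,\pi_0$ and the support of $Q$, such that the following hold.*

*(a) If partition $j$ passes, has a cell with $3\gamma$-separated $\rho$ for every $x$, and $n\ge(2a/\gamma)^2$, then it is certified with probability at least $1-\alpha$.*

*(b) In every causal network, $R_n(b)=O(n^{-sk/2})$ for all $b>0$ and $s<1$.*

*(c) In every fixed-background model, for all $n$ and $b$,*
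$$
R_n(b)\le K\,(b\sqrt n)^{-(k-1/2)},
$$
*where $K$ does not depend on the background.*

The bounds cover any rule for choosing among certified partitions, including the largest p-value. Integrating (c) over $b$ shows that the largest bias among certified partitions has expectation $O(n^{-1/2})$, uniformly over backgrounds.

## 4 Optimality

The next result applies to any procedure, including joint tests of all IVs and tests of full conditional independence.

**Theorem 4.** *Let Assumption 3 hold, let $\pi,\pi_0$ be small enough, and let $\Pi$ be uniform. Suppose a procedure certifies some $j\in J$ with probability bounded away from zero, for all large $n$ and all laws near $P_0$ that satisfy $Y\perp\!\!\!\perp Q_J\mid D,Q_{[J]}$. Then, for some $b>0$ and all large $n$:*

*(a) $R_n(b)\ge n^{-k/2}/K$ in the network of Theorem 2.*

*(b) $R_n(b)\ge n^{-(2k-1)/4}/K$ in a fixed-background model with binary $V$.*

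Both exponents in Theorem 3 are therefore sharp. The rates differ because an adversarial background can give one of the $k$ equations a double root. Further IVs may improve the rate in particular graphs, but they cannot improve the rate that is guaranteed when the graph is unknown.

For binary $Z$, AHHK test whether
$$
\tau=E[\Delta^2+\Delta]
$$
vanishes, where $\Delta=E[Y\mid D,X,Z=1]-E[Y\mid D,X,Z=0]$. This merges the equations of the different arms into one.

**Corollary 1.** *Let $k=2$, $p=1$, and $Z$ be binary. In the network of Theorem 2, the set $\{\tau=0\}$ has codimension one near $\omega_0$. Suppose the studentized estimator of $\tau$ is asymptotically normal uniformly near $\omega_0$, with asymptotic variance bounded away from zero, as in Theorem 1 of AHHK. Then, at any fixed level, their procedure has $R_n(b)\ge n^{-1/2}/K$ for some $b>0$, uniform $\Pi$, and all large $n$.*

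In the same network, testing the two arms separately gives $n^{-1+o(1)}$.

## 5 Extension to continuous and high-dimensional covariates

With rich covariates, stratum-specific covariances cannot be estimated at rate $\sqrt n$. A few averages of them give the same protection.

Consider a fixed-background model with $k=2$, binary $Z$, and arbitrary $X$, and drop the bound on $P(Q=q)$. Define
$$
w_d(X)=P(D=d\mid X),\qquad \Gamma(X)=\operatorname{Cov}(1\{D=1\},Z\mid X),
$$
$$
\Theta_d(\phi)=E\left[\frac{\phi(w_1(X))\,w_d(X)^2}{\Gamma(X)}\operatorname{Cov}(Y,Z\mid D=d,X)\right].
$$
Let $\mathcal I$ be the set of parameters at which $|\Gamma(X)|$ is bounded away from zero. We consider two cases.

1. The target is the average effect with weights proportional to $w_1w_2$, and $\Phi$ consists of the monomials of degree $0$ to $3$.
2. The target is the ATE, and $\Phi$ consists of the functions on $\mathbb R$ that are bounded by one together with their first three derivatives.

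**Theorem 5.** *In both cases, the bias $\bar B$ of covariate adjustment satisfies, for all $\varepsilon>0$,*
$$
\Pi\Big(\omega\in\mathcal I,\ |\bar B|>b,\ \sup_{d,\ \phi\in\Phi}|\Theta_d(\phi)|\le\varepsilon\Big)\le K(\varepsilon/b)^{3/2}.
$$
*The constant does not depend on the background, and in particular not on the dimension of $X$.*

*Suppose also that the $\Theta_d(\phi)$ are estimated with an error whose supremum has mean square $O(1/n)$, uniformly on a set $\mathcal I_0\subseteq\mathcal I$. Certifying when the estimated supremum is at most $a/\sqrt n$ then has average type 1 error $O((b\sqrt n)^{-3/2})$ over $\mathcal I_0$.*

The first case concerns the estimand of partially linear regression and involves only eight moments. The estimation rate is an assumption here, which requires conditions on the nuisance learners that we do not develop.

## 6 Conclusion

Falsely passing the IV-based test of SOO takes one coincidence per treatment arm, and no number of passing IVs can force more. This count determines how quickly the average type 1 error can fall, and separate tests by arm attain the optimal rates.

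The guarantees are averages over structural parameters and say nothing about an individual fine-tuned parameter. We have not optimized the constants, which grow with the number of cells in Theorem 3. For $k\ge3$, the test has power only when the IV propensity scores differ across all arms, and the lower bounds are proved at one-dimensional first stages.

## References

Apfel, N., Hatamyar, J., Huber, M., and Kueck, J. (2024). Learning control variables and instruments for causal analysis in observational data. arXiv:2407.04448.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boeken, P., Forré, P., and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7.

Bucur, I. G., Claassen, T., and Heskes, T. (2017). Robust causal estimation in the large-sample limit without strict faithfulness. *AISTATS*.

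Cooper, G. F. (1997). A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery*, 1.

Cornia, N. and Mooij, J. M. (2014). Type-II errors of independence tests can lead to arbitrarily large errors in estimated causal effects. *UAI Workshop on Causal Inference*.

Entner, D., Hoyer, P., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.

Huber, M. and Kueck, J. (2022). Testing the identification of causal effects in observational data. arXiv:2203.15890.

Klimova, A., Uhler, C., and Rudas, T. (2015). Faithfulness and learning hypergraphs from discrete distributions. *Computational Statistics & Data Analysis*, 87.

Lin, S., Uhler, C., Sturmfels, B., and Bühlmann, P. (2014). Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics*, 14.

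Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Robins, J. M., Scheines, R., Spirtes, P., and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika*, 90.

Shachter, R. D. (1998). Bayes-ball: The rational pastime. *UAI*.

Silva, R. and Evans, R. (2016). Causal inference through a witness protection program. *Journal of Machine Learning Research*, 17.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *Journal of the ACM*, 51.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.

## Appendix A: Literature review

Inferring unconfoundedness from the conditional independence of an auxiliary variable goes back to Cooper (1997) and Entner et al. (2013). Huber and Kueck (2022) develop a machine learning test for a given partition, and AHHK learn the partition and study pointwise consistency. All of them assume faithfulness. Robins et al. (2003) show that such inferences are not uniformly consistent, and Cornia and Mooij (2014) show in a linear example that the resulting bias can be arbitrarily large.

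Meek (1995) and Boeken et al. (2024) show that unfaithful parameters are atypical. For finite networks, this gives codimension at least one. Uhler et al. (2013) and Klimova et al. (2015) study the volume of nearly unfaithful parameters. Closest in method are Lin et al. (2014), who relate that volume to the singularities of single partial correlations and compute its exponent for several families of Gaussian graphs. We adopt their volume perspective, but consider the joint cancellations that cause bias, in all hidden structures, and add lower bounds for all tests.

Closest in aim are Bucur et al. (2017), who replace faithfulness by a prior in a linear Gaussian IV model and compute posteriors numerically. Silva and Evans (2016) bound effects under a relaxation of faithfulness. Combining adversarial and random components, as in our fixed-background model, follows the idea of smoothed analysis (Spielman and Teng, 2004).

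## Appendix B: Proof of Theorem 1

Fix a background and a cell. In this appendix, expectations are conditional on $X=x$. Put $I=1\{Z=z\}$ and $w_d=E[f_d(V)]$. For a single $\eta\in\mathcal E$, write $g=g(S,\eta)$ and define the symmetric matrix $A(f,\eta)$ by
$$
\lambda'A(f,\eta)\lambda=E[h]E[hIg]-E[hI]E[hg],\qquad h=\sum_d\lambda_df_d(V).
$$
Let $N(f)=\max_\eta\|A(f,\eta)\|$. For any $k\times k$ matrix $\Lambda$,
$$
A_{dd}(f,\eta_d)=w_d^2\theta_d,\qquad A(\Lambda f,\eta)=\Lambda A(f,\eta)\Lambda'.\tag{2}
$$

**Lemma 1.** *Let all entries of $f$ be at least $\pi/2$. There are constants $K$ and $\kappa\in(0,1]$, depending only on $\pi$ and $\gamma$, with the following properties.*

*(i) If $|\rho_d-\rho_e|\ge\gamma/2$ for some $d,e$, then $\|B\|\le KN(f)$.*

*(ii) If $\rho$ is $\gamma/2$-separated, then at most one row of $A(f,\eta)$ has norm below $\kappa\|A(f,\eta)\|$.*

*Proof.* Put $y_d=E[f_dg]/w_d$ and $\vartheta_d=E[f_dIg]/w_d-\rho_dy_d$. Expanding the quadratic form gives
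$$
2A_{de}/(w_dw_e)=\vartheta_d+\vartheta_e+(\rho_d-\rho_e)(y_d-y_e).\tag{3}
$$
Suppose $|\rho_d-\rho_e|\ge\gamma/2$ and rows $d$ and $e$ have norm at most $u$. The diagonal entries give $\vartheta_d,\vartheta_e=O(u)$, and then entry $(d,e)$ gives $y_d-y_e=O(u)$. Subtracting (3) for $(e,l)$ from (3) for $(d,l)$ gives
$$
(\rho_d-\rho_e)(y_d-y_l)+(\rho_e-\rho_l)(y_d-y_e)=O(u).
$$
Hence $y_d-y_l=O(u)$ for every $l$. By (3), $\vartheta_l=O(u)$ and $\|A\|=O(u)$, which proves (ii). For (i), take $\eta=\eta_l$ and $u=N(f)$, and note that $B_l=y_l-\sum_ew_ey_e$. ∎

We next perturb $f$ by moving small shares of units between arms. Let $M$ have unit diagonal and off-diagonal entries in $[-\delta,\delta]$, with rows $\lambda_1,\dots,\lambda_k$. Put
$$
c'=\mathbf 1'M^{-1},\qquad \Lambda=\operatorname{diag}(c)M .
$$
Then $\mathbf 1'\Lambda=\mathbf 1'$, so $f\mapsto\Lambda f$ preserves column sums. Also $\Lambda$ tends to the identity as $\delta\to0$. Take $\delta$ small enough that $\Lambda$ is invertible and $c_d\in[1/2,2]$. By (2), at the parameter $(\Lambda f,\eta_1,\dots,\eta_k)$,
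$$
w_d^2\theta_d=c_d^2H_d,\qquad H_d=\lambda_d'A(f,\eta_d)\lambda_d .\tag{4}
$$
For fixed $f$, the polynomials $H_1,\dots,H_k$ involve disjoint sets of variables $(\lambda_d,\eta_d)$.

*Proof of Theorem 1.* Let $F$ be the semialgebraic set of $\omega=(f,\eta_1,\dots,\eta_k)$ at which, in the given cell, $\theta=0$, $\rho$ is not constant, and $B\ne0$. Let
$$
\tilde F=\{(M,f,\eta_1,\dots,\eta_k):(\Lambda f,\eta_1,\dots,\eta_k)\in F\}.
$$
We count dimensions by fibres (Bochnak et al., 1998). Each fibre over $M$ is an affine copy of $F$, so $\dim\tilde F=k(k-1)+\dim F$.

If the fibre over $f$ is non-empty, then Lemma 1(i), with $\gamma$ small enough, and (2) give $N(f)>0$. A quadratic form is determined by its values on the vectors whose $d$th coordinate is one. So every $H_d$ is a non-zero polynomial. By (4), the fibre lies in a product of $k$ hypersurfaces and has codimension at least $k$. Hence so do $\tilde F$ and $F$.

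A finite union over cells proves the claim for a given background. In a network, the set of false passes is semialgebraic and the bound holds for every value of the remaining tables. It therefore holds overall. ∎

## Appendix C: Proof of Theorem 2

The tables of $U$ and $D$ specify a positive law of $(U,D)$ given $H$. We may therefore replace them by the smooth coordinates
$$
P(D=d\mid H=h),\qquad \nu_d(h)=P(U=1\mid H=h,D=d).
$$
Since $(U,D)\perp\!\!\!\perp Q\mid H$,
$$
P(U=1\mid D=d,Q)=\nu_d(0)+\big(\nu_d(1)-\nu_d(0)\big)P(H=1\mid D=d,Q).\tag{5}
$$
The $k$ equations $\nu_d(1)=\nu_d(0)$ define a manifold of codimension $k$. On it, $U\perp\!\!\!\perp Q\mid D$, and hence $Y\perp\!\!\!\perp Q_J\mid D,Q_{[J]}$.

To define $\omega_0$, give $Q$ its law under $P_0$, and set $P(H=1\mid q)=t(q)$ and $P(D=d\mid h)=f^0_d(h)$. Set $\nu_d(0)=\nu_d(1)=\nu_d\in(0,1)$ with $\nu_1\ne\nu_k$. Choose $\sigma$ on the support of $Y$ with $\sum_y\sigma(y)=0$ and $\sum_yy\sigma(y)=1$. For small $\zeta>0$, put
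$$
P(y\mid d,q_{[J]},u)=P_0(y\mid d,q_{[J]})+\zeta(u-\nu_d)\sigma(y).
$$
By (1) and (5), the observed law is $P_0$. For each $j\in J$, the mean $E[Y(d)]$ exceeds its covariate-adjusted value by $\zeta(P(U=1)-\nu_d)$. So the ATE of arm $1$ against arm $k$ has bias $\zeta(\nu_1-\nu_k)\ne0$. The bias and the first stage persist near $\omega_0$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Preliminaries

We use the inequality of Brudnyi and Ganzburg (1973). For a non-zero polynomial $h$ of degree at most $\ell$ and a uniform point of a convex body in $\mathbb R^L$, it gives
$$
\Pr(|h|\le u\sup|h|)\le4Lu^{1/\ell}.\tag{6}
$$
Suppose $h$ is affine in each of several blocks, each ranging over a convex body, and let $0<s<1$. Applying (6) block by block, and using the equivalence of norms on affine functions, gives
$$
E|h|^{-s}\le K|h(t^*)|^{-s}\tag{7}
$$
for every point $t^*$ in a given bounded set.

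Call a function of the tables of a network *regular* if $\int|h|^{-s}<\infty$ for all $s\in(0,1)$, where the integral is over tables with entries at least $\pi$. Inequality (7) yields the following rule.

**(R)** If $h$ is affine in each of some blocks, and is regular after fixing these blocks at particular tables, possibly deterministic ones, then $h$ is regular.

By Fubini's theorem and (7), it also suffices that $h$ be regular after restricting these blocks to a smaller family of tables.

### D.2 A single covariance in a network

A walk is *open* given a set $O$ if its endpoints are outside $O$ and each intermediate visit is a collider exactly when the node is in $O$. Two nodes are d-connected given $O$ exactly when an open walk joins them (Shachter, 1998).

**Lemma 2.** *In any network of finite-valued nodes, let $Z$ and $Y$ be any two distinct nodes that are d-connected given $O$. For all values $z,o$ and every non-constant $\psi$, the function $\operatorname{Cov}(1\{Z=z\},\psi(Y)\mid O=o)$ is regular.*

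*Proof.* We use induction on the number of edges of the graph $G$. Put $P_y=P(Y=y,o)$ and $P_y^z=P(Z=z,Y=y,o)$. The covariance multiplied by $P(o)^2$ is
$$
T=\sum_{y\ne y'}\big(\psi(y)-\psi(y')\big)P_y^zP_{y'} .\tag{8}
$$
Let $\mathcal W$ be a shortest open walk from $Y$ to $Z$. It visits $Y$ once. Whenever a step below replaces $Y$ by $Z$ itself, we use the indicator of $Z=z$. This gives a variance bounded away from zero, which is regular.

*Step 1: $Y$ has no child.* Then $T$ is affine in the table of $Y$. Let $Y'$ be the parent of $Y$ on $\mathcal W$. Fix the table so that $\psi(Y)$ takes one of two distinct values according to whether $Y'=y'$. Now $T$ is a non-zero multiple of the corresponding expression for $1\{Y'=y'\}$ in $G-Y$. Induction and (R) apply.

*Step 2: reduction to one child.* Suppose $Y$ has a child. The rows for $Y=y$ in its table enter only $P_y$ and $P_y^z$. By (8), $T$ is affine in each such block. If deleting an edge into a child of $Y$ preserves d-connection, we restrict that child's table accordingly and conclude by induction.

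We may thus assume that every edge into a child of $Y$ lies on every open walk from $Y$ to $Z$. Then $Y$ has a single child $C$, and $\mathcal W$ begins with $Y\to C$. Let $G^-$ be $G$ without the edges into $C$. In $G^-$, the nodes $Y$ and $Z$ are d-separated given $O$.

Choose a value $c_0$ of $C$, equal to the observed value if $C\in O$ and different from $z$ if $C=Z$. Let $P^-$ be the law with $C$ set to $c_0$, and put $z_0=P^-(Z=z\mid o)$. Let $y$ maximize $\psi$, and fix the rows of $C$ for $Y\ne y$ at the point mass on $c_0$. By d-separation, $P_{y'}^z=z_0P_{y'}$ for $y'\ne y$. Hence
$$
T=\Psi\sum_{y'\ne y}\big(\psi(y)-\psi(y')\big)P_{y'},\qquad \Psi=P_y^z-z_0P_y .
$$
The sum is bounded away from zero, so it suffices to show that $\Psi$ is regular.

The function $\Psi$ is affine in every table on which $z_0$ does not depend. These include the remaining rows of $C$ and the table of $Y$, which has no child in $G^-$. Fix the latter so that $Y=y$ always.

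*Step 3: $Y$ is the only parent of $C$.* Then $C\notin O$, since $\mathcal W$ does not return to $Y$. Fix the remaining row of $C$ at a point mass on $c_1\ne c_0$. If $C=Z$, take $c_1=z$, and $\Psi$ is bounded away from zero. Otherwise, consider $G-Y$ with the root $C$ restricted to $\{c_0,c_1\}$. Up to a factor bounded above and below, $\Psi$ equals $\operatorname{Cov}(1\{Z=z\},1\{C=c_1\}\mid o)$ in that network. Induction and (R) apply.

*Step 4: $C$ has another parent.* Let $G^\circ$ be $G^-$ with the edge $Y\to C$ restored. By Step 2, it contains no open walk from $Y$ to $Z$.

The walk $\mathcal W$ uses a second edge into $C$, so it is not directed. Its first collider belongs to $O$ and is $C$ or a descendant of $C$. Let $C=C_0\to\dots\to C_l$ be a shortest directed path to $O$, with node set $\mathcal L$.

No open walk in $G^-$ that ends at $Z$ visits $\mathcal L$. Indeed, if it visited $C_i$, we could replace its initial part by
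$$
Y\to C_0\to\dots\to C_l\leftarrow\dots\leftarrow C_i
$$
and obtain an open walk in $G^\circ$. In particular, $Z\notin\mathcal L$. The same replacement shows that an auxiliary root parent of $C_i$, switching between two of its tables, is d-separated from $Z$ in $G^-$. So $z_0$ does not depend on the tables of $C_1,\dots,C_l$.

Consider the last use of an edge into $C$ by $\mathcal W$. If that edge were traversed towards $C$, replacing the initial part by $Y\to C$ would give an open walk in $G^\circ$. It is therefore traversed from $C$ to a parent $C'\ne Y$. The rest of $\mathcal W$ is an open walk from $C'$ to $Z$ in $G^-$, which avoids $Y$ and $\mathcal L$.

Choose values $c_1,\dots,c_l$, with $c_l$ the observed one. Fix deterministic tables such that $C_0=c_0$ exactly when $C'=c'$, and $C_i=c_i$ exactly when $C_{i-1}=c_{i-1}$. Let $\tilde P$ be the network on $G-(\mathcal L\cup\{Y\})$ with each parent $C_i$ set to $c_i$, and let $o'$ be $o$ without $c_l$. Then $z_0=\tilde P(Z=z\mid o')$ and
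$$
\Psi=\tilde P(o')\,\widetilde{\operatorname{Cov}}\big(1\{Z=z\},1\{C'=c'\}\mid o'\big).
$$
Induction and (R) complete the proof. ∎

### D.3 The volume of approximate false passes

For a given cell, let $v(\varepsilon,b)$ be the volume of the parameters at which $\rho$ is $\gamma$-separated, $\|\theta\|\le\varepsilon$, and $\|B\|>b$.

**Lemma 3.** *In a fixed-background model, $v(\varepsilon,b)\le K(\varepsilon/b)^{k-1/2}$, where $K$ depends only on $k,m,\mathcal E,\pi,\gamma$. In a causal network, $v(\varepsilon,b)=O(\varepsilon^{sk})$ for every $s<1$.*

*Proof.* Take $\kappa$ from Lemma 1, and choose $\delta\le\kappa^2/(16k)$ small enough that the following hold for every background.

- The map $f\mapsto\Lambda f$ has Jacobian bounded above and below, and $N(\Lambda f)\le2N(f)$.
- If $\Lambda f\ge\pi$ and its vector $\rho$ is $\gamma$-separated, then $f\ge\pi/2$ and its vector $\rho$ is $\gamma/2$-separated.
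- If $f\ge\pi/2$, then $\Lambda f\ge\pi/4$.

Substitute $\Lambda f$ for $f$ in the volume integral and average over uniform $M$. For a given background, Lemma 1(i) and (4) bound the volume by
$$
K\int_{\mathcal F}\prod_{d=1}^k\Pr(|H_d|\le4\varepsilon)\,df.\tag{9}
$$
Here $(\lambda_d,\eta_d)$ is uniform, and $\mathcal F$ consists of the tables $f\ge\pi/2$ with $\gamma/2$-separated $\rho$ and $N(f)\ge b/K$.

For $f\in\mathcal F$, let $\eta^*$ attain $N(f)$. Put $A=A(f,\eta^*)/N(f)$ and $q_d=\lambda_d'A\lambda_d$, so that $\|A\|=1$. We record four bounds, valid for all $u>0$.

1. Always, $\Pr(|q_d|\le u)\le Ku^{1/2}$. The linear map $A\mapsto q_d$ is injective, so $\sup|q_d|\ge1/K$ and (6) applies.

2. If $|A_{dd}|\ge\kappa^2/2$, then $|q_d|\ge\kappa^2/4$. This follows from $|q_d-A_{dd}|\le2k\delta+k^2\delta^2$.

3. If row $d$ has norm at least $\kappa$, then $\Pr(|q_d|\le u)\le Ku$. Either bound 2 applies, or $|A_{de}|\ge\kappa$ for some $e\ne d$. In the latter case, $|\partial q_d/\partial\lambda_{de}|\ge2(\kappa-k\delta)\ge\kappa$.

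4. If $|A_{ee}A_{ll}-A_{el}^2|\ge\kappa^2/2$ for some $e,l\ne d$, then $\Pr(|q_d|\le u)\le Ku^{2/3}$. To see this, fix the other coordinates. After a rotation and translation, $q_d=\mu_1t_1^2+\mu_2t_2^2+\text{const}$ with $|\mu_i|\ge1/K$. The square $|t_1|,|t_2|\le u^{1/3}$ has area $4u^{2/3}$. Where $|t_i|>u^{1/3}$, the slope in $t_i$ is at least $u^{1/3}/K$ in absolute value, which contributes area at most $Ku^{2/3}$.

By Lemma 1(ii), all rows but at most one have norm at least $\kappa$.

*Fixed background.* Put $\bar\varepsilon=\varepsilon/b$, which we may take to be at most one. Given $\lambda_d$, the function $H_d$ is affine in $\eta_d$ and equals $N(f)q_d$ at $\eta^*$. By (6), the $d$th factor in (9) is at most
$$
K\,E\min(1,\bar\varepsilon/|q_d|)=K\int_0^1\Pr(|q_d|<\bar\varepsilon/t)\,dt .
$$
This is immediate if $r=0$. Under bounds 1 to 4, the factor is therefore of order $\bar\varepsilon^{1/2}$, $\bar\varepsilon$, $\bar\varepsilon^{s}$ for any $s<1$, and $\bar\varepsilon^{2/3}$, respectively.

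Label the arms so that rows $2,\dots,k$ have norm at least $\kappa$. There are three cases.

- If row $1$ also has norm at least $\kappa$, the product is $O(\bar\varepsilon^{sk})$.
- If $|A_{ee}|\ge\kappa^2/2$ for all $e\ge2$, the product is $O(\bar\varepsilon^{k-1/2})$.
- Otherwise, some $e\ge2$ has $|A_{ee}|<\kappa^2/2$, and $|A_{el}|\ge\kappa$ for some $l\notin\{1,e\}$. Bound 4 applies to arm $1$, and the product is $O(\bar\varepsilon^{2/3+s(k-1)})$.

Taking $s$ close to one proves the first claim.

*Causal network.* For every row of norm at least $\kappa$, bound 3 and (7) give $E|H_d|^{-s}\le K$. By Markov's inequality, all factors in (9) except possibly one are at most $K\varepsilon^s$. The product is thus at most
$$
K\varepsilon^{s(k-1)}\sum_d\Pr(|H_d|\le4\varepsilon).
$$
Integrate over $f\ge\pi/2$ and the remaining tables, and undo the substitution. By (4), the $d$th summand contributes at most a constant times the volume of $\{|\theta_d|\le K\varepsilon\}$ among tables with entries at least $\pi/4$.

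If $Z$ and $Y$ are d-connected given $(D,X)$, this volume is $O(\varepsilon^s)$ by Lemma 2. Otherwise, $\theta$ vanishes identically. Then (4) gives $N(f)=0$, and $\mathcal F$ is empty. ∎

### D.4 Sampling error

Let $\xi$ be $\sqrt n$ times the largest error of any entry of $\hat\theta$ or $\hat\rho$. These are bounded functions of finitely many sample means of $[0,1]$-valued variables. They are Lipschitz while the denominators exceed $\pi\pi_0/2$. Hoeffding's inequality therefore gives
$$
P_\omega(\xi\ge u)\le Ke^{-u^2/K},
$$
uniformly in the parameter and background. Choose $a$ so that this bound is at most $\alpha$. On $\{\xi\le a\}$, the partition in (a) is certified.

On $\{\xi\le\gamma\sqrt n/2\}$, a certified partition with $B(j)>b$ has a cell in which $\|B\|>b$, $\rho$ is $\gamma$-separated, and $\|\theta\|\le(a+\xi)/\sqrt n$. Splitting according to the integer part of $\xi$ gives
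$$
R_n(b)\le Ke^{-n/K}+K\sum_{\text{cells}}\sum_{l\ge0}e^{-l^2/K}\,v\Big(\frac{a+l+1}{\sqrt n},\,b\Big).
$$
Lemma 3 yields (b) and (c). ∎

## Appendix E: Proof of Theorem 4 and Corollary 1

Let $P,P'$ be laws near $P_0$ with $\|P-P'\|\le Kn^{-1/2}$. For any event $F$, the Cauchy–Schwarz inequality gives
$$
P'^{\,n}(F)^2\le P^n(F)\big(1+\chi^2(P'\|P)\big)^n\le KP^n(F).\tag{10}
$$
If $P'$ satisfies $Y\perp\!\!\!\perp Q_J\mid D,Q_{[J]}$, the procedure therefore certifies some $j\in J$ under $P$ with probability bounded away from zero. It remains to find enough parameters that generate such a $P$ and have $B(j)>b$ for all $j\in J$.

*(a)* In a small fixed neighbourhood of $\omega_0$, take the parameters with $|\nu_d(1)-\nu_d(0)|\le n^{-1/2}$ for all $d$. They have volume of order $n^{-k/2}$. Setting $\nu_d(1)=\nu_d(0)$ gives $P'$, and the bias is bounded away from zero by continuity.

*(b)* Let $S=(Q,V)$, with $Q$ distributed as under $P_0$, $V\in\{0,1\}$, and $P(V=1\mid q)=t(q)$. Since there is a first stage, we can label the arms so that $f^0_1(0)\ne f^0_1(1)$. Put $w^0(q)=P_0(D=1\mid q)$. For each $q$, the two equations
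$$
E[Wf^0_1(V)\mid q]=0,\qquad E[W\mid q]=w^0(q)
$$
determine $W=W(q,V)$. With $\sigma$ as in Appendix C, let
$$
P(Y(d)=y\mid S,D)=\beta_d(y\mid Q_{[J]})+\zeta_dW\sigma(y).
$$
The parameter $\eta_d$ consists of a table $\beta_d$ with entries at least $\pi$ and a slope $\zeta_d\in[-\bar\zeta,\bar\zeta]$, where $\bar\zeta$ is small. This is a fixed-background model with $r=1$.

Near $f_1^0$, use coordinates $(c,u)$ defined by $f_1=c(f_1^0+u)$. Then
$$
E[W\mid D=1,q]=\frac{u\,w^0(q)}{w^0(q)+u}=u-\frac{u^2}{w^0(q)+u}.
$$
The dependence on $q$ is of second order in $u$. Take
$$
|u|\le n^{-1/4},\qquad \zeta_1\in[\bar\zeta/2,\bar\zeta],\qquad |\zeta_d|\le n^{-1/2}\quad(d\ge2).
$$
Let $c$, the rows $f_2,\dots,f_{k-1}$, and the tables $\beta_d$ range over small fixed neighbourhoods of $1$, the rows of $f^0$, and $P_0(y\mid d,q_{[J]})$. This set has volume of order $n^{-1/4-(k-1)/2}=n^{-(2k-1)/4}$.

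On it, the observed law is within $O(n^{-1/2})$ of the law $P'$ with the same $(Q,D)$-margin and
$$
P'(y\mid d,q)=\beta_d(y\mid q_{[J]})+1\{d=1\}\zeta_1u\,\sigma(y).
$$
This law is near $P_0$ and satisfies the conditional independence. For every $j\in J$, the mean $E[Y(1)]$ exceeds its adjusted value by $\zeta_1P_0(D=1)+o(1)$. Thus $B(j)$ is bounded away from zero, and (10) completes the proof. ∎

*Proof of Corollary 1.* At $\omega_0$, we have $\Delta=0$. By (5),
$$
\frac{\partial\tau}{\partial\nu_1(1)}=\zeta P(D=1)\big[P(H=1\mid D=1,Z=1)-P(H=1\mid D=1,Z=0)\big].
$$
This is non-zero because $t(1)\ne t(0)$. So $\{\tau=0\}$ is a hypersurface near $\omega_0$, and $\{|\tau|\le n^{-1/2}\}$ has volume of order $n^{-1/2}$ there. On this set, the bias and the first stage are bounded away from zero, and the test statistic has bounded noncentrality. The probability of certification is therefore bounded away from zero. ∎

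## Appendix F: Proof of Theorem 5

In the first case, replace $\Phi$ by the cubic polynomials whose coefficients have absolute sum at most one. This leaves the supremum unchanged. In both cases, $\Phi$ is then the unit ball of a norm that changes by at most a constant factor under composition with an affine map near the identity.

Let $A_X(f,\eta)$ be the matrix of Appendix B in stratum $X$, with $z=1$. Define
$$
\bar A(f,\eta,\phi)=E[\phi(w_1)A_X(f,\eta)/\Gamma],\qquad \bar N(f)=\sup_{\eta\in\mathcal E,\ \phi\in\Phi}\|\bar A(f,\eta,\phi)\|.
$$
Then $\Theta_d(\phi)=\bar A_{dd}(f,\eta_d,\phi)$.

Put $\beta(X,\eta)=\operatorname{Cov}(f_1,g(S,\eta)\mid X)$. The vector $\lambda=(w_2,-w_1)'$ corresponds to $h=f_1-w_1$, which has conditional mean zero. Hence
$$
\beta(X,\eta)=-\lambda'A_X(f,\eta)\lambda/\Gamma .
$$
The bias of the conditional effect is $\beta(X,\eta_1)/w_1+\beta(X,\eta_2)/w_2$. After multiplication by $w_1w_2$, the entries of $A_X/\Gamma$ appear with coefficients that are cubic in $w_1$. Without that multiplication, the coefficients are smooth on $[\pi,1-\pi]$ and extend to $\mathbb R$ with bounded derivatives. Since $w_1w_2\ge\pi^2$, we obtain $|\bar B|\le K\bar N(f)$ in both cases.

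Replacing $f$ by $\Lambda f$ sends $w_1$ to $\Lambda_{12}+(\Lambda_{11}-\Lambda_{12})w_1$ and multiplies $\Gamma$ by $\Lambda_{11}-\Lambda_{12}$. By (2) and the stability of the norm, $\bar N(\Lambda f)\le K\bar N(f)$. If $(\Lambda f,\eta_1,\eta_2)$ lies in the event of the theorem, it follows that
$$
\bar N(f)\ge b/K,\qquad |\lambda_d'\bar A(f,\eta_d,\phi)\lambda_d|\le K\varepsilon\quad\text{for }d=1,2\text{ and all }\phi\in\Phi .
$$
Choose $(\eta^*,\phi^*)$ with $\|\bar A(f,\eta^*,\phi^*)\|\ge\bar N(f)/2$. The fixed-background argument of Lemma 3 now applies to $\bar A(f,\cdot,\phi^*)$ with $\kappa=1$. Separation is not needed, because at most one row of a $2\times2$ matrix has norm below the norm of the matrix. This gives the bound $K(\varepsilon/b)^{3/2}$.

Finally, split $\sqrt n$ times the estimation error into dyadic ranges and apply Chebyshev's inequality. The average type 1 error over $\mathcal I_0$ is at most
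$$
K\sum_{l\ge0}4^{-l}\Big(\frac{a+2^l}{b\sqrt n}\Big)^{3/2}\le K(b\sqrt n)^{-3/2}.\qquad∎
$$
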